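# The Cost of Model-Consistent Contamination in Dimension Reduction: Minimax Rates and Breakdown Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

A few atypical regressor values can ruin sliced inverse regression (SIR) even when their responses obey the regression model. We determine how much of this damage is unavoidable. Consider $n$ normal regressor vectors in $\mathbb R^p$, $p\le n$, and a sliced response that depends on $K$ linear combinations through an unknown link of Hölder smoothness $s>1$. An adversary replaces $k$ regressor vectors by arbitrary points before the responses are drawn, and afterwards overwrites $\ell$ responses. For links in which every direction is active on more than the replaced fraction of the population, the minimax error of subspace estimation has exact order
$$\sqrt{p/n}+\ell/n+(k/n)\,n^{-s/K}.$$
This holds for $k/n$ bounded away from $1$ if the regressor mean and covariance are known, and for $k/n$ below and bounded away from $1/2$ if they are not. With unknown covariance, consistency is impossible from $k=n/2$ on. The optimal estimator uses an exponential search. We also give a polynomial-time correction of SIR with a somewhat weaker bound, assuming known regressor moments, a small replaced fraction, correct responses and a link that SIR can detect.

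*AMS (2000) subject classification.* Primary 62G35; Secondary 62G08, 62C20.

*Keywords and phrases.* Subspace estimation, Inliers, Leverage points, Sliced inverse regression, Minimax rate, Breakdown

## 1 Introduction

Regression with many variables often begins by estimating a subspace $\mathcal B\subset\mathbb R^p$, of small dimension $K$, that carries all the information in the regressors about the response. Sliced inverse regression (Li, 1991) does so without estimating the link function. In exchange it relies on the distribution of the regressors. An observation can therefore mislead SIR in two ways: its response may be wrong, or its regressor value may be atypical.

Genschel (2017), extending Gather et al. (2002), showed that at most $K$ extreme points can break down SIR when $K$ is known, and that the harmful directions depend on whether the regressor covariance $\Sigma$ is known. When $\Sigma$ is estimated, the damage comes from a degeneration of the inverse sample covariance. That degeneration involves the regressors alone, so it also occurs when the extreme points have correct responses. Genschel closed by asking about other procedures, about high dimensions and about inliers. Behind these questions lies a basic one: how much harm must contaminating points do to *every* procedure if they follow the regression model? We call such points *model-consistent*. They include correctly recorded inliers and the good leverage points of linear regression.

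The existing literature does not appear to answer this. Prendergast (2005) studied the influence function of SIR, and Gather et al. (2001) and Dong et al. (2015) proposed robust versions. Bounding the influence of each point, however, generally leaves a bias proportional to the contaminated fraction. For clean data, Lin et al. (2021) established the optimal rate $\sqrt{p/n}$ at fixed $K$ and signal strength. In linear regression, an $\varepsilon$-fraction of arbitrary outliers adds $\varepsilon$ to this rate (Gao, 2020), and Diakonikolas et al. (2026) found a logarithmic improvement when only responses are contaminated. Correctly labelled contamination has been studied in classification (Blum et al., 2021) and sparse linear regression (Kelner et al., 2023), where there is no unknown link.

Closest to our problem are forward methods, which do not need normal regressors (Hristache et al., 2001; Xia et al., 2002; Ma and Zhu, 2012). For fixed $p$ and links of smoothness two, Dalalyan et al. (2008) obtained the rate $n^{-1/2}+n^{-2/K}$ up to logarithms. Their result requires the design to be regular around every observation, and it gains nothing when most of the sample is normal.

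Our findings concern normal regressors and smooth, nondegenerate links. A wrong response costs order $1/n$. A model-consistent point, wherever it is placed, costs only order $n^{-1-s/K}$, and no procedure can reduce this cost. The bounds match up to constants jointly in $n$, $p$ and both amounts of contamination. Consistency survives any fixed fraction of model-consistent points below $1$ if $\Sigma$ is known, and below $1/2$ if it is not. Thus knowledge of $\Sigma$, which does not protect SIR, doubles the contamination that the best procedure tolerates.

Several ingredients have precedents. Our estimator combines local differencing (Yatchew, 1997), the Fourier criterion of Bierens (1982), minimum distance standardization (Donoho and Liu, 1988) and spectral screening (Diakonikolas and Kane, 2023). Its bias has the product form of doubly robust methods (Ma and Zhu, 2012). Lower bounds that align a rough design with a rough regression function go back to Robins and Ritov (1997) and Robins et al. (2009); see Aronow and Lopatto (2026) for recent work on rough designs. To get the exact dependence on $k$, we bound the mutual information between link and design and convert it into a number of replacements by the inequality of Marton (1986). Mahloujifar et al. (2019) earlier used concentration in Hamming distance to construct correctly labelled attacks.

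Section 2 sets out the model. Section 3 gives the estimator and its error bounds, and Section 4 gives matching lower bounds and breakdown points. Section 5 describes a computable correction of SIR, and Section 6 concludes. All proofs are in Section 7.

## 2 Model-Consistent Contamination in Dimension Reduction

*2.1. Background and Model.* As in SIR, the range of the response is divided into $H\ge2$ slices, which we take to be fixed. We record the response as its slice indicator $Y\in\{e_1,\dots,e_H\}\subset\mathbb R^H$, where $e_j$ denotes a coordinate vector. The model is
$$X\sim N(\mu,\Sigma),\qquad \mathrm E(Y\mid X=x)=g\big(B^\top\Sigma^{-1/2}(x-\mu)\big). \tag{1}$$
Here $\Sigma$ is any positive definite matrix, $B$ is $p\times K$ with orthonormal columns, and $1\le K<p\le n$. The link $g$ maps $\mathbb R^K$ to probability vectors. The target is the effective dimension reduction (e.d.r.) subspace $\mathcal B=\operatorname{span}(\Sigma^{-1/2}B)$.

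Fix $s>1$, $\Lambda>0$, $\lambda>0$ and $\varepsilon_0\in(0,1)$. We assume the following.

**(A1)** The partial derivatives of $g$ up to order $\lceil s\rceil-1$ are bounded by $\Lambda$. Those of that order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $\Lambda$.

**(A2)** For $Z\sim N(0,I_K)$ and every unit vector $a\in\mathbb R^K$, the directional derivative satisfies $\mathrm P(|\partial_a g(Z)|\ge\lambda)\ge\varepsilon_0+\lambda$.

Condition (A2) prevents an adversary who replaces a fraction $\varepsilon_0$ of the sample from removing all points at which some direction matters. An analytic link that needs all $K$ directions satisfies it for every $\varepsilon_0<1$ and some $\lambda$. For small $\varepsilon_0$ and $\lambda$, it follows from (A1), Stein's identity and SIR's requirement that the standardized slice means span $K$ dimensions. It also admits symmetric links, which SIR cannot detect.

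Write $P_{\mathcal L}$ for the orthogonal projector onto $\mathcal L$ and $\|\cdot\|$ for the operator norm. Our loss is
$$d(\widehat{\mathcal B},\mathcal B)=\big\|P_{\Sigma^{1/2}\widehat{\mathcal B}}-P_{\Sigma^{1/2}\mathcal B}\big\|\in[0,1].$$
For $K$-dimensional estimates, this is the sine of the largest principal angle on the standardized scale. On that scale it is within a factor $\sqrt{2K}$ of the Frobenius metric of Genschel (2017).

*2.2. Data Contamination.* A $(k,\ell)$-contaminated sample arises in three stages.

1. Regressors $X_1,\dots,X_n$ are drawn independently from $N(\mu,\Sigma)$. An adversary who knows them and all parameters replaces at most $k$ of them by arbitrary points. The result is $x_1,\dots,x_n$.
2. Responses are drawn independently from model (1) at $x_1,\dots,x_n$.
3. The adversary inspects the sample and changes at most $\ell$ responses.

The adversary may randomize. There is no restriction on the size or direction of the inserted points. The case $\ell=0$ is model-consistent contamination. The case $\ell=k$ includes arbitrary outliers whose positions are chosen without looking at the responses, as in Huber's gross error model.

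Even bounded model-consistent points bias SIR. Let $K=1$, $H=2$, $\mu=0$ and $\Sigma=I$, and move a random fraction $\varepsilon$ of the regressors to a unit vector $x_0\perp B$. The difference of the two population slice means becomes proportional to
$$\mathrm E\{Zg_1(Z)\}\,B+\varepsilon\{g_1(0)-\mathrm Eg_1(Z)\}\,x_0,$$
which is in general tilted by an angle of order $\varepsilon$.

Below, $c$ and $C$ denote positive constants that depend only on $K,H,s,\Lambda,\lambda,\varepsilon_0$. They may change from line to line.

## 3 Main Results on Subspace Estimation under Contamination

*3.1. The Estimator.* The procedure looks for a reduction whose residuals are uncorrelated with all low-frequency functions of the regressors. We describe it for a trial dimension $K'$, with $K'=K$ when $K$ is known. Put $r=\sqrt{p/n}$ and $\beta=\lambda/7$, and fix an integer $m\ge\max(K,s)$. The constants $C_0,R,L,L',M$ are chosen in Section 7.

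*Step 1: standardization.* If $\mu$ and $\Sigma$ are known, set $(\widehat\mu,\widehat\Sigma)=(\mu,\Sigma)$. Otherwise take any pair for which the $N(\widehat\mu,\widehat\Sigma)$ probability of every slab $\{x:a\le v^\top x\le b\}$ is within $(1+2\varepsilon_0)/4$ of its observed frequency. If there is none, return any subspace. Write
$$\widehat x=\big(1,(x-\widehat\mu)^\top\widehat\Sigma^{-1/2}\big)^\top\in\mathbb R^{p+1}.$$

*Step 2: screening.* Call an index set $J$ light if $\sum_{i\in J}\widehat x_i\widehat x_i^\top\preceq9C_0^2nI$. Start with $\mathcal S=\emptyset$. For $\lceil1/\beta\rceil$ rounds, add to $\mathcal S$ a largest light subset of the remaining indices.

*Step 3: local residuals.* Divide $[-R,R)^{K'}$ into $N=\lfloor(n/L)^{1/K'}\rfloor^{K'}$ congruent cubic cells. Given an affine map $u:\mathbb R^p\to\mathbb R^{K'}$, call a cell *used* if it contains at most $L'$ of the points $u(x_i)$, $i\in\mathcal S$. Within each used cell, regress on the polynomials in $u$ of degree at most $m$.

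Let $Q_u$ be the $n\times n$ matrix that returns these residuals, and returns zero for all other observations. It is a block diagonal orthogonal projector with blocks of size at most $L'$. With $\mathbf Y$ the $n\times H$ response matrix, define
$$T(u)=\sup_{|v|\le M}\Big|\frac1n\sum_{i=1}^n e^{\mathrm i v^\top\widehat x_i}(Q_u\mathbf Y)_i\Big|. \tag{2}$$

*Step 4: minimization.* Fix a maximal $r$-separated family of $K'$-dimensional subspaces of $\mathbb R^p$, with distance the operator norm between projectors. Choose an orthonormal basis $U$ of each. Independently of the data, draw one matrix $\Xi$ uniformly from the Frobenius ball of radius $r$ in $\mathbb R^{(p+1)\times K'}$. The *candidates* are the maps
$$u(x)=\Big\{\binom{0}{U}+\Xi\Big\}^{\!\top}\widehat x .$$
Let $\widehat u$ minimize $T$ over the candidates, and let $\widehat{\mathcal B}$ be the span of the gradients of its components.

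Neither $k$ nor $\ell$ enters the construction.

*3.2. Results for Known Regressor Covariance.*

**Theorem 1.** *Assume (1), (A1) and (A2), with $\mu$ and $\Sigma$ known. For every $(k,\ell)$-contamination with $k\le\varepsilon_0n$,*
$$\mathrm E\,d(\widehat{\mathcal B},\mathcal B)\le C\Big(\sqrt{\frac pn}+\frac\ell n+\frac kn\,n^{-s/K}\Big). \tag{3}$$

Here $\varepsilon_0$ may be arbitrarily close to one. The last term has a simple origin. A cell has side of order $n^{-1/K}$, so the local fit misses the link by order $n^{-s/K}$. In untouched cells, normality makes these errors cancel in (2). They can accumulate only in the $O(k)$ cells affected by the adversary.

*3.3. Results for Unknown Regressor Covariance.*

**Theorem 2.** *Assume (1), (A1) and (A2) with $\varepsilon_0<1/2$, and let $\mu$ and $\Sigma$ be unknown. Then (3) holds for every $(k,\ell)$-contamination with $k\le\varepsilon_0n$.*

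The covariance itself cannot be estimated consistently when a fixed fraction of the regressors is replaced. The subspace can, because the procedure needs $\Sigma$ only up to constant factors. The dimension can be recovered as well.

**Corollary 3.1.** *In the setting of Theorem 1 or 2, suppose that only a bound $K\le\overline K<p$ is known, and let all constants depend on $\overline K$. There is a threshold $c_*>0$ such that the smallest $K'\le\overline K$ with $\min T\le c_*$ equals $K$ with probability at least $1-C\sqrt{p/n}$, provided $\ell\le cn$. The resulting estimate, taken to be arbitrary if no $K'$ qualifies, satisfies (3).*

## 4 Worst Case Contamination and Breakdown Points

Let $\mathcal R_{\rm kn}(n,p,k,\ell)$ and $\mathcal R_{\rm un}(n,p,k,\ell)$ be the minimax expected losses with $(\mu,\Sigma)$ known and unknown. The infimum is over all estimators, including randomized ones. The supremum is over all models satisfying (1), (A1) and (A2), and all $(k,\ell)$-contaminations. In this section $\Lambda$ is sufficiently large and $\lambda$ sufficiently small, depending on $K,H,s,\varepsilon_0$, so that the model class is not degenerate.

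*4.1. Results with Known Regressor Covariance.*

**Theorem 3.** *For all $K<p\le n$, $k\le\varepsilon_0n$ and $\ell\le n$,*
$$\mathcal R_{\rm kn}(n,p,k,\ell)\ge c\Big(\sqrt{\frac pn}+\frac\ell n+\frac kn\,n^{-s/K}\Big).$$

The contamination behind the last term consists of inliers. In our construction, every observed point belongs to one exactly normal sample of size $n$. The harm comes from a slight dependence between the positions of the points and the fine structure of the link.

**Corollary 4.1.** *In the range of Theorem 3, the right side of (3) is the exact order of $\mathcal R_{\rm kn}$, and also of $\mathcal R_{\rm un}$ if $\varepsilon_0<1/2$. In these cases the uncontaminated rate $\sqrt{p/n}$ is attainable if and only if*
$$\ell=O(\sqrt{np})\qquad\text{and}\qquad k=O(\sqrt{np}\;n^{s/K}).$$

For example, let $p$ be fixed, $s=2$ and $K=6$. Root-$n$ estimation then tolerates order $n^{1/2}$ wrong responses and order $n^{5/6}$ model-consistent points, and no more. If $p\ge n^{1-2s/K}$, model-consistent contamination within the stated range does not affect the rate.

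*4.2. Results with Unknown Regressor Covariance.*

**Theorem 4.** *If $k\ge n/2$, then $\mathcal R_{\rm un}(n,p,k,0)\ge1/2$.*

The proof gives two indistinguishable models. Under one of them, the estimate contains a direction almost orthogonal to $\mathcal B$ on the standardized scale. Thus the loss of directions that Genschel (2017) found for SIR affects every procedure once half of the regressors are replaced.

**Definition 4.1.** *For fixed $p,K,H,s$, the* **consistency breakdown point** *is the supremum of those $\varepsilon_0<1$ for which the minimax risk with $k=\lfloor\varepsilon_0n\rfloor$ and $\ell=0$ tends to zero for all $\Lambda$ and $\lambda$.*

Below this level the error vanishes, which is a stronger requirement than staying away from its maximum. Theorems 1, 2 and 4 give the following.

**Corollary 4.2.** *The consistency breakdown point is $1$ when $(\mu,\Sigma)$ is known and $1/2$ when it is unknown.*

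For arbitrary outliers, that is, with $\ell=k$, the corresponding value is zero by Theorem 3.

## 5 A Computable Correction of SIR

Suppose that $\mu$ and $\Sigma$ are known, and standardize the $x_i$. Let $\beta$ now be a sufficiently small constant. By semidefinite programming, maximize $\sum\omega_i$ to within $1$ subject to
$$0\le\omega_i\le1,\qquad \sum_i\omega_ix_ix_i^\top\preceq(1+\beta)nI .$$
Put $\mathcal S=\{i:\omega_i\ge1/2\}$ and $\widehat\Gamma=n^{-1}\sum_{i\in\mathcal S}x_iY_i^\top$. Start with the matrix $V$ of the $K$ leading left singular vectors of $\widehat\Gamma$. Up to the weighting of slices, this is SIR on the screened data.

Next, let $P$ project onto the columns of $V$, and form $Q_u$ for $u(x)=V^\top x$ as in Step 3. Replace $V$ by the $K$ leading left singular vectors of
$$P\widehat\Gamma+(I-P)\,\frac1n\sum_i x_i(Q_u\mathbf Y)_i^\top . \tag{4}$$
Repeat this $\lceil\log_2n\rceil$ times, rounding the entries of every $V$, including the first, to multiples of $n^{-2}$. Return $\widetilde{\mathcal B}=\operatorname{span}(\Sigma^{-1/2}V)$. The number of arithmetic operations is polynomial in $n$ and $p$.

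**Theorem 5.** *Assume (1) and (A1), with $\mu$ and $\Sigma$ known. Suppose that the $K$th singular value of $\mathrm E\{Zg(Z)^\top\}$ is at least $\lambda$. If $\ell=0$, $k\le cn$ and $p\log n\le cn$, then*
$$\mathrm E\,d(\widetilde{\mathcal B},\mathcal B)\le C\Big(\sqrt{\frac{p\log n}n}+\sqrt{\frac kn}\;n^{-s/K}\Big).$$

This is within a factor $\sqrt{\log n}$ of (3) when $K\le2s$ or when $k$ is proportional to $n$.

## 6 Conclusions and Recommendations

For smooth links, most of the sensitivity of SIR to model-consistent points can be removed. What remains is a cost of order $n^{-1-s/K}$ per point and, when the covariance is unknown, a limit of one half on the replaced fraction. When atypical regressor values are suspected but the responses are trusted, the results favor following the screening of extreme points with a residual correction such as (4).

The theory has limits. It assumes normal uncontaminated regressors and $s>1$, and the adversary selects regressor values before seeing the responses. The tuning constants have not been calibrated for practical use. We do not know whether the exact rate (3) can be attained in polynomial time.

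## 7 Supplement: Proofs

We use the standard inequalities of Hoeffding, Bernstein, McDiarmid, Dudley and Vapnik–Chervonenkis, together with symmetrization and contraction (Boucheron et al., 2013; Vershynin, 2018). We also use that an $a\times b$ standard normal matrix has norm at most $\sqrt a+\sqrt b+t$ with probability at least $1-e^{-t^2/2}$.

*7.1. Standardization and Screening.* In Sections 7.1–7.3, points are written in the true standardized coordinates, so $X_i\sim N(0,I)$. Let $K'\le K$. Since the loss is at most one, we may assume that $r$ is smaller than any prescribed constant. In particular, $n$ is large.

Call $u(x)=b+V^\top x$ *regular* if $|b|\le C_1$ and the singular values of $V$ lie in $[1/C_1,C_1]$. Let $P$ project onto the columns of $V$, and put
$$\tau=\tau(u)=\|(I-P)B\|.$$
If $K'=K$, then $\tau$ is the loss of the corresponding subspace. If $K'<K$, then $\tau=1$.

**Lemma 1.** *For suitable $C_0$ and $C_1$, the following hold with probability at least $1-e^{-cn}$.*

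*(a) We have $\widehat x=A(1,x^\top)^\top$, where $\|A\|,\|A^{-1}\|\le C_0$.*

*(b) The set $\mathcal S$ omits at most $k$ indices, and at most $\beta n$ untouched ones. Both $\sum_{\mathcal S}\widehat x_i\widehat x_i^\top$ and $\sum_{\mathcal S}x_ix_i^\top$ have norm at most $Cn$.*

*(c) All candidates are regular. For each $\rho\ge r$, at most $(C\rho/r)^{Cp}$ of them have $\tau\le\rho$. If $K'=K$, one of them has $\tau\le Cr$.*

*Proof.* (a) Only the unknown case needs proof. Slabs have VC dimension $O(p)$, and $\varepsilon_0<(1+2\varepsilon_0)/4$. Hence the true pair qualifies in Step 1 with the stated probability. The chosen and true normal laws then differ on every slab by at most $(1+2\varepsilon_0)/2<1$.

For two univariate normal laws, the largest difference on intervals tends to one if the variance ratio tends to zero or infinity, or if the standardized difference of means diverges. These quantities are therefore bounded in every direction, which gives (a).

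(b) With the stated probability, the matrix with rows $(1,X_i^\top)$ has norm at most $3\sqrt n$. Every set of untouched indices is then light, so the first round adds at least $n-k$ indices. If more than $\beta n$ untouched indices remained at the end, each round would have added more than $\beta n$ indices, which is impossible. The norm bounds follow by summing over rounds and using (a).

(c) Regularity follows from (a). An invertible map with bounded condition number changes distances between subspaces by bounded factors, and $\Xi$ moves each subspace by at most $Cr$. So when $K'=K$, the covering property of a maximal separated family gives a candidate with $\tau\le Cr$.

For the count, a difference of two rank-$K'$ projectors with norm at most $C\rho$ can be written as $C\rho FG^\top$, where $F$ and $G$ are $p\times2K'$ and have norm at most one. Covering both factors to precision $cr/\rho$ by the volume bound proves the claim. ∎

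*7.2. Properties of the Uncontaminated Regressors.* For a regular map $u$, define
$$z(x)=B^\top Px,\qquad w(x)=\tau^{-1}B^\top(I-P)x,\qquad \gamma(x)=g(z(x)).$$
With $g'$ the Jacobian,
$$g(B^\top x)=\gamma(x)+\tau D(x),\qquad D=\int_0^1g'(z+t\tau w)\,w\,dt,\qquad |D|\le C|w|. \tag{5}$$
If $\tau=0$, put $w=D=0$. We also write $\gamma$ and $D$ for the matrices of their values on a sample.

Let $\delta\le Cn^{-1/K'}$ be the side of a cell. As a function of $u(x)$, $\gamma$ has bounded Hölder norm of order $s$. Taylor's theorem and the bound on block sizes give, for any sample,
$$|(Q_u\gamma)_i|\le C\delta^s. \tag{6}$$
Let $Q_u^\circ$ be the residual matrix formed from all the uncontaminated regressors $X_1,\dots,X_n$.

**Lemma 2.** *The constants $R,L,L'$ and a constant $\eta>0$ can be chosen with the following property. Fix any constants $M',C_2$ and a regular map $u$. If $r$ is small enough, then with probability at least $1-r^{C_2p}$:*

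*(a) At most $\beta n$ of the $u(X_i)$ lie outside the cube, and any collection of at most $n/L'$ cells contains at most $\beta n$ of them.*

*(b) If $\tau>0$ and $f$ is any $\mathbb R^H$-valued function that is a polynomial of degree at most $m$ on each cell, then at least $(\varepsilon_0+4\beta)n$ points in the cube satisfy $|D(X_i)-f(u(X_i))|\ge\eta$.*

*(c) With $C$ depending also on $M'$ and $C_2$,*
$$\sup_{|v|\le M'}\Big|\frac1n\sum_ie^{\mathrm iv^\top X_i}(Q_u^\circ\gamma)_i\Big|\le Cr .$$

*Proof.* Since $p\log(1/r)=nr^2\log(1/r)$, failure probabilities $e^{-cn}$ are negligible. Let $q=\binom{m+K}{K}$ and choose $L\ge2q/\beta$, so that $qN\le\beta n/2$.

(a) Choose $R$ so that $u(X)$ leaves the cube with probability at most $\beta/2$, and apply Hoeffding's inequality. The density of $u(X)$ is bounded, so each cell has probability at most $CL/n$. A union bound over collections of cells and sets of observations shows that the second assertion fails with probability at most $4^n(CL/L')^{\beta n}$. This is at most $e^{-n}$ for large $L'$.

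(b) Choose a unit vector $\nu$ with $P\nu=0$ and $B^\top\nu=\tau a$, where $|a|=1$. Call $X$ *active* if $|\partial_ag(B^\top X)|\ge\lambda$. We claim that for all $y\in\mathbb R^H$ and $\eta'>0$,
$$\mathrm P\{X\text{ active},\ |D(X)-y|\le\eta'\mid u(X)\}\le C\eta'. \tag{7}$$

To see this, condition on $(I-\nu\nu^\top)X$, which determines $u(X)$ and $\gamma(X)$. The remaining coordinate $t=\nu^\top X$ is standard normal, and $dD/dt=\partial_ag(B^\top X)$. By (A1), the line can be divided into intervals of a fixed length on each of which this derivative varies by at most $\lambda/2$. On an interval containing an active point, some unit linear functional of $D$ has derivative at least $\lambda/2$ throughout. The part of that interval where $|D-y|\le\eta'$ therefore has length at most $4\eta'/\lambda$. The maxima of the normal density over the intervals have a bounded sum, and (7) follows.

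Now condition on all $u(X_i)$, and fix a set $J$ of at least $\beta n$ points in the cube. In each cell, consider the vectors of monomials evaluated at the points of $J$. Among them, choose a basis of their span with maximal volume. By Cramer's rule, every other such vector is a combination of the basis vectors with coefficients in $[-1,1]$. The basis points form a set $J_0$ with $|J_0|\le qN\le\beta n/2$.

Suppose that some $f$ fits $D$ to within $\eta$ on $J$. Then for each $i\in J\setminus J_0$, the value $D(X_i)$ is within $(q+1)\eta$ of a fixed combination of the $D(X_j)$, $j\in J_0$. Condition also on these $X_j$. By (7), the probability that all points of $J$ are active and such an $f$ exists is at most $(C\eta)^{\beta n/2}$. For small $\eta$, the sum over all $J$ is at most $e^{-n}$.

Finally, (A2) and Hoeffding's inequality give at least $(\varepsilon_0+6\beta)n$ active points. At most $\beta n$ lie outside the cube, and fewer than $\beta n$ of the rest can be fitted. This proves (b).

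(c) Condition on all $u(X_i)$. The vectors $b_i=(Q_u^\circ\gamma)_i$ are then fixed and satisfy (6). They vanish unless $|PX_i|\le C$. The conditional mean of $e^{\mathrm iv^\top X_i}$ is
$$m_i=e^{-|(I-P)v|^2/2}\,e^{\mathrm iv^\top PX_i}.$$
This is a function of $u(X_i)$ with bounded derivatives of order $m+1$. Its residuals under $Q_u^\circ$ are thus $O(\delta^{m+1})=O(1/n)$. Since $Q_u^\circ$ is a real symmetric projector, $|n^{-1}\sum m_ib_i|\le C/n$.

For the centered sum, apply symmetrization and contraction to each coordinate of $b_i$, using the Lipschitz functions $\cos t-1$ and $\sin t$. With independent random signs $\sigma_i$, its expected supremum is at most
$$\frac{C\delta^s}n\,\mathrm E\Big|\sum_{i:\,b_i\ne0}\sigma_iX_i\Big|\le C\delta^sr .$$
By McDiarmid's inequality, an additional deviation $C\delta^st/\sqrt n$ has probability at most $e^{-t^2}$. Take $t^2=(C_2+1)p\log(1/r)$, and use $\delta^s\sqrt{\log n}\le C$. ∎

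The candidates depend on the data through Step 1. The random shift $\Xi$ allows us to apply Lemma 2 to them nonetheless.

**Lemma 3.** *With probability at least $1-Cr$, the conclusions of Lemma 1 hold, and those of Lemma 2 hold for every candidate.*

*Proof.* The coefficient matrices of regular maps lie in a Frobenius ball of radius $C$ in $\mathbb R^{(p+1)\times K'}$. By Fubini's theorem, the expected volume of those violating Lemma 2 is at most $r^{C_2p}$ times the volume of this ball.

Condition on the original and contaminated regressors, on the event of Lemma 1. Each candidate then has a density bounded by $C_0^{(p+1)K'}$ divided by the volume of a ball of radius $r$. There are at most $(C/r)^{Cp}$ candidates. The expected number violating Lemma 2 is thus at most $(C/r)^{Cp}r^{C_2p}$, with $C$ independent of $C_2$. This is at most $r$ for large $C_2$. ∎

*7.3. Proofs of Theorems 1 and 2 and Corollary 3.1.* Let $T_0(u)$ be (2) with each $Y_i$ replaced by $g(B^\top x_i)$. Put
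$$\Delta=r+(k/n)n^{-s/K}.$$

**Lemma 4.** *Let $M$ be large enough and $M'=C_0M$. On the event of Lemma 3, every candidate satisfies*
$$c\tau(u)-C\Delta\le T_0(u)\le C\tau(u)+C\Delta .$$

*Proof.* We treat the two terms in (5) separately.

The screened and uncontaminated samples differ in at most $3k$ cells, namely those containing a removed, inserted or screened-out point. By (6), each cell contributes at most $C\delta^s/n$ to the $\gamma$-term in either sample. With Lemma 2(c), the $\gamma$-term is therefore at most $C\Delta$, uniformly in the frequency.

Lemma 1(b) gives
$$\sum_{i\in\mathcal S}|w(x_i)|^2\le Cn,\qquad\sum_{i\in\mathcal S}|D(x_i)|^2\le Cn. \tag{8}$$
The upper bound now follows from the Cauchy–Schwarz inequality.

For the lower bound we may assume $\tau>0$. It suffices to find $v$ with $|v|\le M/C_0$ such that
$$\Big|\sum_ie^{\mathrm iv^\top x_i}(Q_uD)_i\Big|\ge cn. \tag{9}$$

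For a used cell $\mathcal C$, let $w_{\mathcal C}$ be the largest $|w(x_i)|$ among its points in $\mathcal S$. By (8), $\sum w_{\mathcal C}^2\le Cn$. Choose a constant $a_0$ such that $w_{\mathcal C}>a_0$ for at most $\beta n/L'$ used cells.

Apply Lemma 2(b) with $f$ the least squares fit to $D$ on the screened sample. From the points it provides, discard:

- the replaced points, at most $\varepsilon_0n$;
- the untouched points outside $\mathcal S$, at most $\beta n$;
- the points in unused cells, at most $\beta n$ by Lemma 2(a), as there are at most $n/L'$ such cells;
- the remaining points in used cells with $w_{\mathcal C}>a_0$, at most $\beta n$.

At least $\beta n$ points are left. Hence, with $c_1=\beta\eta^2$,
$$\sum_{\mathcal C:\,w_{\mathcal C}\le a_0}\ \sum_{i\in\mathcal C}|(Q_uD)_i|^2\ge c_1n. \tag{10}$$

Points in the cube have $|z|\le C_3$ for a constant $C_3$. Let $\chi:\mathbb R^K\to[0,1]$ be smooth, equal to one on the unit ball and zero outside the ball of radius two. For $a\ge a_0$, put
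$$\phi_a(z,w)=D(z,w)\,\chi(z/C_3)\,\chi(w/a),$$
and consider $\sum_i\phi_a(z(x_i),w(x_i))^\top(Q_uD)_i$. A used cell with $w_{\mathcal C}\le a$ contributes its residual sum of squares, which is nonnegative. Any other used cell contributes at most $Caw_{\mathcal C}$ in absolute value.

For $a_j=2^ja_0$ we have
$$\sum_{j\ge0}\ \sum_{\mathcal C:\,w_{\mathcal C}>a_j}a_jw_{\mathcal C}\le2\sum_{\mathcal C}w_{\mathcal C}^2\le Cn .$$
So among a bounded number of the $a_j$ there is one, say $a$, for which the cells with $w_{\mathcal C}>a$ contribute at most $c_1n/2$ in absolute value. By (10),
$$\sum_i\phi_a(z(x_i),w(x_i))^\top(Q_uD)_i\ge c_1n/2. \tag{11}$$

By (5) and (A1), the functions $\phi_a$ that can occur are uniformly bounded, uniformly equicontinuous and supported in a fixed ball of $\mathbb R^{2K}$. Convolve them with a sufficiently concentrated probability density whose Fourier transform has compact support. To any prescribed uniform accuracy, this approximates $\phi_a$ by
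$$\int_{|\omega|\le M_1}e^{\mathrm i\omega^\top(z,w)}h(\omega)\,d\omega,\qquad\int|h|\le C,$$
where $M_1$ is a constant. By (8), we can choose the accuracy so that (11) persists with $c_1n/4$. Some frequency $|\omega|\le M_1$ then gives (9). Indeed, $\omega^\top(z(x),w(x))=v^\top x$ with $|v|\le2M_1$, so any $M\ge2C_0M_1$ will do. This choice uses only parts (a) and (b) of Lemma 2, whose constants do not depend on $M'$. ∎

It remains to control the responses. Condition on the original and contaminated regressors and on $\Xi$. The errors $\zeta_i=Y_i-g(B^\top x_i)$ in stage 2 are independent, centered and bounded. For a fixed candidate, consider the process
$$v\mapsto\frac1n\sum_ie^{\mathrm iv^\top\widehat x_i}(Q_u\zeta)_i .$$
Since $Q_u$ is a projector supported on $\mathcal S$, Lemma 1(b) shows that its increments are sub-Gaussian with scale $C|v-v'|/\sqrt n$. Its value at zero has scale $C/\sqrt n$. By Dudley's inequality, its supremum over $|v|\le M$ exceeds $C(\sqrt p+t)/\sqrt n$ with probability at most $Ce^{-t^2}$.

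For $j\ge0$, at most $e^{Cp(j+1)}$ candidates have $\tau\le2^jr$. Take a union bound over these candidates and over $j$. With probability at least $1-Ce^{-t^2}$, the supremum is at most
$$Cr\sqrt{\log(2+\tau/r)}+Ct/\sqrt n$$
for all candidates simultaneously. The first term is bounded by an arbitrarily small fixed multiple of $\tau$, plus $Cr$.

Changing one response alters $T$ by at most $C/n$, because it affects one block of $Q_u$. Together with Lemma 4, this gives
$$c\tau(u)-C\Delta_t\le T(u)\le C\tau(u)+C\Delta_t,\qquad\Delta_t=\Delta+\frac\ell n+\frac t{\sqrt n}, \tag{12}$$
for all candidates.

For $K'=K$, compare $\widehat u$ with a candidate having $\tau\le Cr$. Then (12) yields $\tau(\widehat u)\le C\Delta_t$. Integrating this tail bound and adding the failure probability in Lemma 3 proves Theorems 1 and 2.

For Corollary 3.1, choose the constants to work for every $K\le\overline K$. Take $t=c'\sqrt n$ with $c'$ small. If $r$ and $\ell/n$ are small, (12) bounds $\min T$ below by a positive constant for each $K'<K$, since $\tau=1$ there. For $K'=K$ it gives $\min T\le C\Delta_t$, which is below half of that constant. A threshold between the two selects $K$. If $r$ or $\ell/n$ is not small, (3) is trivial. ∎

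*7.4. Proof of Theorem 3.* We may take $\mu=0$ and $\Sigma=I$. Put $\mathbf t=e_1-e_2\in\mathbb R^H$, $f(x)=(8HK)^{-1}\sin x$, and
$$g^\circ(z)=H^{-1}\mathbf 1+\mathbf t\sum_{j=1}^Kf(z_j).$$
For each unit vector $a$, the analytic function $\partial_ag^\circ$ vanishes only on a null set. By compactness of the sphere, $\mathrm P(|\partial_ag^\circ(Z)|\ge2\lambda)\ge\varepsilon_0+2\lambda$ for all $a$ when $\lambda$ is small. Thus $g^\circ+\mathbf t\xi$ is an admissible link whenever $\xi$ has sufficiently small Hölder norm of order $s$.

It suffices to prove each of the three terms separately.

*The term $\sqrt{p/n}$.* Let $p'=p-K\ge p/(K+1)$. Use the link $g^\circ$. For $v\in\{-1,1\}^{p'}$, let $B_v$ have first column
$$e_1\cos\rho+\frac{\sin\rho}{\sqrt{p'}}\sum_jv_je_{K+j}$$
and remaining columns $e_2,\dots,e_K$. Models differing in one sign have Kullback–Leibler divergence at most $Cn\rho^2/p'$. Subspaces differing in $h$ signs are at distance at least $c\rho\sqrt{h/p'}\ge c\rho h/p'$. Assouad's lemma with $\rho=c\sqrt{p'/n}$ gives the bound.

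For the other two terms, let $B_0=(e_1,\dots,e_K)$. Obtain $B_1$ by changing its first column to $e_1\cos\rho+e_{K+1}\sin\rho$. Their spans are at distance $\sin\rho$.

*The term $\ell/n$.* Use the link $g^\circ$ and common regressors. The responses under $B_0$ and $B_1$ can be coupled so that the expected number of disagreements is at most $Cn\rho$. Take $\rho=c\ell/n$. With probability at least $1/2$, stage 3 can turn one sample into the other. On that event the two losses sum to at least $\sin\rho$.

*The term $(k/n)n^{-s/K}$.* If $K\le2s$, this is dominated by the first term. Assume therefore that $K>2s$ and $k\ge1$. Fix $\sigma\in(s,K/2)$ and put $\rho=\kappa n^{-s/K}$, where $\kappa$ will be a small multiple of $k/n$.

*Step 1: a random link.* Let $\psi$ be smooth, equal to one on $[-1,1]^K$ and zero outside $[-2,2]^K$. For $j\ge0$ put
$$\delta_j=2^{-j}n^{-1/K},\qquad\alpha_j=c_0\,2^{-j\sigma}n^{-s/K}.$$
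Define
$$g_\theta(z)=g^\circ(z)+\mathbf t\sum_{j\ge0}\alpha_j\sum_{\nu\in\mathbb Z^K}\theta_{j\nu}\,\psi(z/\delta_j-\nu).$$
If all $|\theta_{j\nu}|\le1$, level $j$ has Hölder norm at most $Cc_02^{-j(\sigma-s)}$. So $g_\theta$ is admissible for a small fixed $c_0\le1$.

Let $\Pi$ be the law under which the $\theta_{j\nu}$ are independent with density $\pi(y)=\frac{15}{16}(1-y^2)^2$ on $[-1,1]$. Draw $\theta\sim\Pi$ and, independently, a standard normal sample $\mathbf X=(X_1,\dots,X_n)$.

*Step 2: one coefficient for each observation.* Put $z_i=B_0^\top X_i$ and $z_i'=B_1^\top X_i$. Distances in $\mathbb R^K$ are taken in the maximum norm. Then
$$h_i:=|z_i'-z_i|\le\rho(|X_{i1}|+|X_{i,K+1}|).$$
Let $j_i$ be the least $j\ge0$ such that all other $z_l$ are at distance at least $4\delta_j$ from $z_i$. The normal density is bounded, so $\mathrm P(j_i\ge j\mid X_i)\le C2^{-jK}$. Because $2\sigma<K$,
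$$\mathrm E(h_i/\alpha_{j_i})^2\le C\kappa^2\sum_{j\ge0}2^{j(2\sigma-K)}\le C\kappa^2. \tag{13}$$

Let $\nu_i$ be a lattice point nearest to $z_i/\delta_{j_i}$. Call $\theta_i:=\theta_{j_i\nu_i}$ the *private* coefficient of observation $i$. Its bump equals one within distance $\delta_{j_i}/2$ of $z_i$ and vanishes beyond distance $5\delta_{j_i}/2$. In particular, the $n$ private coefficients are distinct.

Call $i$ *steady* if $h_i\le\delta_{j_i}/2$. For steady $i$, its own bump equals one at both $z_i$ and $z_i'$. Every other private bump vanishes at both points, because $|z_i-z_l|\ge4\max(\delta_{j_i},\delta_{j_l})$. Define $b_i$ by
$$g_\theta(z_i')-g_\theta(z_i)=\alpha_{j_i}b_i\,\mathbf t .$$
Then $|b_i|\le Ch_i/\alpha_{j_i}$. For steady $i$, the number $b_i$ depends on no private coefficient.

*Step 3: a second link with the same values.* Call $i$ *matched* if it is steady and $|\theta_i|\le1-2|b_i|$. Obtain $\theta'$ from $\theta$ by adding $b_i$ to $\theta_i$ for every matched $i$. All coefficients remain in $[-1,1]$, and
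$$g_{\theta'}(B_0^\top X_i)=g_\theta(B_1^\top X_i)\qquad\text{for every matched }i. \tag{14}$$

Since $\alpha_j\le\delta_j$, (13) and Markov's inequality show that $i$ is unsteady with probability at most $C\kappa$. Given $\mathbf X$ and the nonprivate coefficients, the private ones are independent with bounded density $\pi$. So $i$ is steady but unmatched with probability at most $C\,\mathrm E|b_i|\le C\kappa$. Consequently,
$$\mathrm E\,\#\{i:i\text{ unmatched}\}\le Cn\kappa. \tag{15}$$

*Step 4: the second link carries little information about the regressors.* Under the same conditioning, the private coefficients of $\theta'$ are independent. For unsteady $i$ the density is $\pi$. For steady $i$ it is $\pi_{b_i}$, where
$$\pi_b(y)=\pi(y-b)\,1\{|y-b|\le1-2|b|\}+\pi(y)\,1\{|y|>1-2|b|\}.$$
We claim that
$$\Big|\frac{\pi_b(y)}{\pi(y)}-1\Big|\le\frac{C|b|}{1-|y|},\qquad|y|<1. \tag{16}$$

If $|y-b|\le1-2|b|$, then throughout the segment from $y-b$ to $y$, the distance to $\{-1,1\}$ is at least $|b|$ and varies by a factor of at most three. Also $|(\log\pi)'(y)|\le4/(1-|y|)$. It follows that $\pi_b/\pi\le C$ everywhere, and that (16) holds when $1-|y|\ge3|b|$. In the remaining range, (16) follows from $\pi_b/\pi\le C$.

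Since $\int\pi(y)(1-|y|)^{-2}dy<\infty$, we obtain $\mathrm{KL}(\pi_b\|\pi)\le\chi^2(\pi_b\|\pi)\le Cb^2$. The nonprivate coefficients are unchanged. The chain rule and (13) therefore bound the mutual information:
$$I(\mathbf X;\theta')\le\mathrm E\,\mathrm{KL}\{\operatorname{law}(\theta'\mid\mathbf X)\,\|\,\Pi\}\le Cn\kappa^2. \tag{17}$$

*Step 5: from information to replacements.* We use Marton's inequality (Marton, 1986; Boucheron et al., 2013, Chapter 8). If $F$ is a product probability measure on $(\mathbb R^p)^n$ and $G$ is any probability measure there, they have a coupling in which the expected number of differing observations is at most $\{n\,\mathrm{KL}(G\|F)/2\}^{1/2}$.

Apply it conditionally on $\theta'$, with $F=N(0,I)^{\otimes n}$ and $G=\operatorname{law}(\mathbf X\mid\theta')$. This produces a standard normal sample $\mathbf X^*$ that is *independent of $\theta'$*. The average of $\mathrm{KL}(G\|F)$ is $I(\mathbf X;\theta')$. By (17) and Jensen's inequality,
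$$\mathrm E\,\#\{i:X_i^*\ne X_i\}\le Cn\kappa. \tag{18}$$

Form $\widetilde{\mathbf X}$ from $\mathbf X$ by replacing each unmatched point with a copy of the first matched point, if there is one. Take $\kappa=ck/n$ with $c$ small. By (15) and (18), the two counts sum to at most $k$ on an event $\mathcal E$ of probability at least $1/2$. On $\mathcal E$, a matched point exists because $k<n$, and $\widetilde{\mathbf X}$ is within $k$ replacements of both $\mathbf X$ and $\mathbf X^*$.

Consider two experiments. In the first, the parameters are $(B_1,g_\theta)$ and the uncontaminated sample is $\mathbf X$. In the second, they are $(B_0,g_{\theta'})$ and the uncontaminated sample is $\mathbf X^*$. In each, the sample is standard normal and independent of the link. The adversary draws $\widetilde{\mathbf X}$ from its conditional law given that experiment's coefficients and sample, and substitutes it whenever the budget allows. Each experiment is thus a mixture of admissible models with $(k,0)$-contaminations.

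On our common probability space, both experiments have regressors $\widetilde{\mathbf X}$ on $\mathcal E$. By (14), their responses can also be taken equal there. The two expected losses of any estimator therefore sum to at least $(\sin\rho)/2\ge c(k/n)n^{-s/K}$. ∎

*7.5. Proof of Theorem 4.* Take $\mu=0$ and a large number $t$. In model 0, the indices are coordinates $1,2,\dots,K$, and $\Sigma_0$ is the identity except for variance $t^2$ in coordinate $K+1$. Model 1, with covariance $\Sigma_1$, exchanges the roles of coordinates $1$ and $K+1$.

Draw a group $J_0$ of $\lfloor n/2\rfloor$ points from $N(0,\Sigma_0)$ and an independent group $J_1$ of $\lceil n/2\rceil$ points from $N(0,\Sigma_1)$. Under either model, the other group is the contamination.

Let $\psi$ be the bump of Section 7.4 in dimension one. For model 0, replace the term $f(z_1)$ of $g^\circ$ by
$$f_0(z_1)=f(z_1)+\sum_{i\in J_1}\{f(x_{i,K+1})-f(x_{i1})\}\,\psi(z_1-x_{i1}),$$
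provided the $x_{i1}$, $i\in J_1$, are more than four apart and exceed $\sqrt t$ in absolute value. Otherwise keep $f$. This link satisfies (A1) because the bumps are disjoint. For large $t$ it satisfies (A2), because it differs from $g^\circ$ only far in the tail. It depends only on the contaminating group, so it is independent of model 0's uncontaminated sample. Define the link of model 1 symmetrically.

As $t\to\infty$, with probability tending to one both separation conditions hold and all coordinates of unit variance are below $\sqrt t-2$ in absolute value. The two models then give identical response probabilities at all $n$ points.

Every $K$-dimensional subspace contains a vector $v\ne0$ with $v_2=\dots=v_K=0$. If $|v_1|\le|v_{K+1}|$, the cosine of the angle between $\Sigma_0^{1/2}v$ and the standardized subspace of model 0 is at most $1/t$. Otherwise the same holds for model 1. One of the two losses is thus at least $(1-t^{-2})^{1/2}$. An estimate of any other dimension has loss one. Averaging over the two models and letting $t\to\infty$ proves the theorem. ∎

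*7.6. Proof of Theorem 5.* Work in standardized coordinates, and assume without loss that $k\ge1$. Put $r_1=\sqrt{p\log n/n}$ and
$$\Gamma=\mathrm E\{Xg(B^\top X)^\top\}=B\,\mathrm E\{Zg(Z)^\top\}.$$
Here $C'$ denotes constants that do not depend on $\beta$. We first choose $\beta$, then $R,L,L'$ as in the proof of Lemma 2(a), and finally the constant $c$ in the theorem. There are at most $n^{Cp}$ rounded matrices $V$. All bounds below therefore hold for all of them simultaneously, with probability at least $1-C/n$.

*Screening.* The eigenvalues of $\sum X_iX_i^\top$ lie in $[(1-\beta)n,(1+\beta)n]$. By the normal matrix bound and a union bound, every set $J$ of at most $c_2n$ indices has $\|\sum_JX_iX_i^\top\|\le\beta n$, for a small $c_2$ depending on $\beta$.

The indicator of the untouched points is feasible, so $\sum(1-\omega_i)\le k+1\le2k$. Hence $\mathcal S$ omits at most $4k$ indices.

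Let $J\subset\mathcal S$ with $|J|\le6L'k$. Set the weights on $J$ and on the replaced points to zero. The resulting weights have total deficit $O(k)$. The deficit vector is a convex combination of indicators of sets of size at most $c_2n$, so the remaining weighted second moment is at least $(1-2\beta)nI$. The constraint on $\omega$, together with $\omega_i\ge1/2$ on $J$, gives
$$\Big\|\sum_{i\in J}x_ix_i^\top\Big\|\le6\beta n. \tag{19}$$
Concentration and the Cauchy–Schwarz inequality also give $\|\widehat\Gamma-\Gamma\|\le C(r_1+\sqrt{k/n})$.

*The uncontaminated update.* Fix $V$, and let $G$ have rows $X_i^\top(I-P)$. This normal matrix is independent of $Q_u^\circ$ and $\gamma$, so $\|G^\top Q_u^\circ\gamma\|\le Cnr_1$.

By Lemma 2(a), $I-Q_u^\circ$ has rank at most $2\beta n+qN\le3\beta n$. Consequently,
$$\|(I-Q_u^\circ)G\|\le\sqrt{3\beta n}+C\sqrt n\,r_1.$$
Moreover, $\|D\|\le C'\sqrt n$ and $\tau\,\mathrm E(G^\top D)/n=(I-P)\Gamma$. Bernstein's inequality, applied on a net of unit vectors, gives $\|G^\top D-\mathrm EG^\top D\|\le Cnr_1$. Therefore
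$$\big\|n^{-1}G^\top Q_u^\circ(\gamma+\tau D)-(I-P)\Gamma\big\|\le C'\sqrt\beta\,\tau+Cr_1 .$$

*Contamination and noise.* The screened and uncontaminated samples differ in at most $6k$ cells. In either sample, the used ones among these contain at most $6L'k$ points. By (5), (6), (19) and its uncontaminated counterpart, they contribute at most
$$C'\beta\tau+C\sqrt{k/n}\,n^{-s/K}$$
to the second term of (4). Given the regressors, the response errors contribute at most $Cr_1$, by Hoeffding's inequality on a net.

*Contraction.* Put $\Delta_1=r_1+\sqrt{k/n}\,n^{-s/K}$. We have shown that the matrix (4) equals
$$W=\Gamma+P(\widehat\Gamma-\Gamma)+E,\qquad\|E\|\le C'\sqrt\beta\,\tau+C\Delta_1 .$$
For small $\beta$ and $c$, its $K$th singular value is at least $\lambda/2$. Since $(I-BB^\top)\Gamma=0$, the next iterate has loss at most
$$\frac2\lambda\|(I-BB^\top)W\|+\frac Cn\le\frac2\lambda\big(\tau\|\widehat\Gamma-\Gamma\|+\|E\|\big)+\frac Cn\le\frac\tau2+C\Delta_1 ,$$
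where $C/n$ accounts for rounding. After $\lceil\log_2n\rceil$ iterations the loss is at most $C\Delta_1$. ∎
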